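# The Exact Exponent of Range Approximation by Univariate Interval Polynomials and its Application in Least Squares Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** An interval polynomial is an expression built from an interval variable and interval constants by Moore's addition and multiplication. This article determines how well such expressions of formal degree $N$ can reproduce the range of a function $f$ on all subintervals of $[0,1]$. Suppose that $f$ is smooth and has a nonzero derivative of some positive order at every point, as every nonconstant polynomial does. If $s$ is the least order of an interior critical point of $f$, then the best uniform error is
$$N^{-s\gamma+o(1)},\qquad \gamma=\log_2(\sqrt5-1)=0.30575\ldots$$
Without an interior critical point, the error decays faster than every power of $N$. In particular, the best error for $x(1-x)$ is $N^{-0.6115\ldots+o(1)}$. The lower bound combines a Bernstein inequality of all orders, derived from an entropy inequality of Boppana, with a quantitative form of the dependency effect. As an application, the worst-case exponent of least squares fitting of exact range data is determined. The interval data that can be fitted with arbitrarily small error are also characterized.

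**Keywords:** Interval arithmetic, Interval polynomials, $gH$-difference, Dependency effect, Bernstein inequality, Degree of approximation, Least squares problems.

**AMS Mathematics Subject Classification:** 65G40 · 41A25 · 41A17

## 1. Introduction

When a polynomial is fitted to interval data, it is evaluated in interval arithmetic, and its value depends on how it is written. Every occurrence of the variable is treated as independent of the others. Thus the cancellations on which classical polynomial approximation relies increase the width of the result. This article measures the resulting loss when the expression is chosen in the best possible way.

### 1.1. Literature Survey

Moore [12] showed that evaluating an expression in interval arithmetic encloses its range and preserves inclusions. The overestimation caused by repeated variables is known as the dependency effect. It is usually studied for a fixed expression and a shrinking argument [13]. Here the arguments range over all subintervals of a domain, and the degree grows.

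Ghosh, Debnath, Chauhan and Castillo [7] formulated a least squares problem for interval data by means of the generalized Hukuhara difference ($gH$-difference) [14]. They used a $gH$-gradient method to fit a quadratic model and a logistic model, and proposed a rigorous analysis of the remaining misfit as a future direction. One part of that misfit is the approximation error of the model class, which no optimization method can remove.

Font and Macario [6] proved a Jackson-type theorem for interval-valued functions of a real argument. For interval arguments, the closest results concern neural networks. Baader, Mirman and Vechev [1] and Wang et al. [17] showed that networks evaluated in interval arithmetic can approximate the range of any continuous function. Mirman, Baader and Vechev [10] showed that interval analysis of ReLU networks cannot in general be made exact. These results do not give an optimal rate.

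The number $\gamma$ comes from Boolean complexity. Following Moore and Shannon [11], Valiant [16] amplified small differences of probabilities by read-once formulas. Boppana [2] proved that Valiant's exponent $1/\gamma=3.27\ldots$ is optimal for monotone read-once formulas. Dubiner and Zwick [5] extended this to formulas with negations and exclusive-or gates. The same exponent governs the shrinkage and the Fourier coefficients of read-once De Morgan formulas [8, 9, 15]. This article uses Valiant's amplifier and Boppana's entropy inequality.

### 1.2. Motivation and Contribution of the Paper

An error analysis of polynomial fitting should tell which interval data can be fitted and what degree is needed. The monomial form used in [7] cannot approximate the range of a parabola, whatever its degree (Example 5.2). We therefore allow all nestings of sums and products. Let $E_N(f)$ be the best uniform error with which such expressions of degree $N$ reproduce the range of $f$ on subintervals of $[0,1]$. The contributions are as follows.

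1. **The exact exponent (Theorem 5.2).** For every smooth $f$ of finite type (Definition 2.3) whose interior critical points have least order $s$, we have $E_N(f)=N^{-s\gamma+o(1)}$. The same formula holds for $|x-\frac12|^s$ with any real $s>0$.
2. **A Bernstein inequality (Theorem 3.1 and Corollary 3.1).** If an expression of degree $N$ has bounded interval value on $[0,1]$, its $k$-th derivative at a fixed interior point is $O(N^{k\gamma})$. The classical bound for bounded polynomials is $O(N^k)$ [4].
3. **A Jackson theorem (Theorem 5.1).** The worst error over nondecreasing $1$-Lipschitz functions has exact order $N^{-\gamma}$.
4. **Least squares (Section 6).** For exact range data of a function as in the first item, the worst-case mean square error of the best fit is $N^{-2s\gamma+o(1)}$. In any number of variables, the uniform limits of interval polynomials are exactly the continuous inclusion isotone maps.

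The rates concern one variable and are measured by the formal degree, not by the number of operations. Division, subdivision of the argument and built-in exact powers of subexpressions are not allowed.

### 1.3. Delineation

Section 2 fixes the notation and states the entropy inequalities. Section 3 proves the Bernstein inequality, and Section 4 derives the lower bound. Section 5 gives the matching constructions. Section 6 treats least squares problems, and Section 7 lists open questions. Several supporting proofs are placed in the appendices.

## 2. Preliminaries and Terminologies

Throughout the article,
$$\gamma=\log_2(\sqrt5-1),\qquad \alpha=\frac1\gamma=3.2705\ldots,\qquad \beta=\frac1{1-\gamma}=1.4404\ldots,\qquad \psi=\frac{\sqrt5-1}{2}.$$
Thus $1/\alpha+1/\beta=1$ and $2^\gamma=2\psi$.

### 2.1. Arithmetic of Intervals

Let $I(J)$ be the set of nonempty compact subintervals of $J\subseteq\mathbb R$. Intervals are written as $\mathbf A=[\underline a,\overline a]$, and real numbers are identified with degenerate intervals. Moore's operations $\oplus,\ominus,\odot$ give the sets of all sums, differences and products of elements. The $gH$-difference $\mathbf A\ominus_{gH}\mathbf B$ is the interval whose endpoints are $\underline a-\underline b$ and $\overline a-\overline b$, in either order. Put
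$$\|\mathbf A\|=\max\{|\underline a|,|\overline a|\},\qquad d(\mathbf A,\mathbf B)=\|\mathbf A\ominus_{gH}\mathbf B\|.$$
Moore's operations preserve inclusions and are Lipschitz on bounded sets.

For a continuous $f$, the *range function* is $f(\mathbf X)=\{f(x):x\in\mathbf X\}$. It satisfies $d(f(\mathbf X),g(\mathbf X))\le\sup|f-g|$, and it is Lipschitz when $f$ is.

**Remark 2.1.** Two identities are used repeatedly.

(i) If $f_1,\dots,f_n$ are continuous and nondecreasing, then $\bigoplus_i f_i(\mathbf X)=(\sum_i f_i)(\mathbf X)$.

(ii) If $\theta$ is continuous and constant on $(-\infty,0]$, then $\theta(\mathbf V\odot\mathbf V)=\{\theta(v^2):v\in\mathbf V\}$. Indeed, $\mathbf V\odot\mathbf V$ differs from $\{v^2:v\in\mathbf V\}$ only when $0\in\mathbf V$, and then only by negative numbers.

### 2.2. Interval Polynomials

**Definition 2.1** (*Interval polynomial*). Interval constants are interval polynomials of degree $0$, and a variable $\mathbf X$ is one of degree $1$. If $\mathbf P_1$ and $\mathbf P_2$ have degrees $N_1$ and $N_2$, then $\mathbf P_1\oplus\mathbf P_2$ and $\mathbf P_1\odot\mathbf P_2$ are interval polynomials of degrees $\max\{N_1,N_2\}$ and $N_1+N_2$, respectively.

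Subtraction is obtained by multiplying by $-1$. Under substitution, degrees at most multiply. Every interval polynomial is *inclusion isotone*: $\mathbf X\subseteq\mathbf X'$ implies $\mathbf P(\mathbf X)\subseteq\mathbf P(\mathbf X')$.

If all constants of $\mathbf P$ are real, $p$ denotes the ordinary polynomial that it computes on points. Replacing each interval constant by one of its elements can only shrink $\mathbf P(\mathbf X)$.

**Definition 2.2** (*Best error*). For a continuous $f:[0,1]\to\mathbb R$, let
$$E_N(f)=\inf_{\deg\mathbf P\le N}\ \sup_{\mathbf X\in I([0,1])}d\big(\mathbf P(\mathbf X),f(\mathbf X)\big).$$

Affine substitutions are exact, so the choice of $[0,1]$ is immaterial. Requiring $\mathbf P(\mathbf X)\supseteq f(\mathbf X)$ changes $E_N(f)$ by a factor of at most $2$, since a constant $[-\varepsilon,\varepsilon]$ may be added.

**Definition 2.3** (*Finite type and critical order*). A function $f\in C^\infty[0,1]$ has *finite type* if for every $c\in[0,1]$ there is an $r\ge1$ with $f^{(r)}(c)\ne0$. The least such $r$ is the *order* of $c$. The *critical order* $s(f)$ is the least order of a point $c\in(0,1)$ with $f'(c)=0$. If there is no such point, $s(f)=\infty$.

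Every nonconstant function analytic on $[0,1]$ has finite type. All level sets of a function of finite type are finite.

### 2.3. Entropy Inequalities

For $y\in[0,1]$, let
$$H(y)=-y\ln y-(1-y)\ln(1-y),\qquad \chi(y)=\sqrt{y(1-y)}.$$
Both functions are concave and invariant under $y\mapsto1-y$.

**Lemma 2.1** (Boppana [2]; see also [5]). *For all $y,z\in[0,1]$,*
$$\big(zH(y)\big)^\beta+\big(yH(z)\big)^\beta\le H(yz)^\beta .$$

This is the only non-elementary result used in the proofs of the theorems. Its original proof is computer assisted; see [3] for its history. Part (i) of the next lemma is the exclusive-or analogue, a case treated in [5].

**Lemma 2.2.** *For all $y,z\in[0,1]$,*

(i) $\big(|1-2z|H(y)\big)^\beta+\big(|1-2y|H(z)\big)^\beta\le H(y+z-2yz)^\beta$, *and*

(ii) $H(y)\le4\chi(y)^{3/2}\le3\chi(y)$.

*Proof.* See Appendix A. ∎

## 3. Bernstein Inequality for Interval Polynomials

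In this section all constants are real, and $x_0\in(0,1)$ is fixed.

**Definition 3.1** (*Majorant*). The majorant $M(t)$ of $\mathbf P$ at $x_0$ is $0$ for a constant and $t$ for the variable. If $\mathbf P_1,\mathbf P_2$ have majorants $M_1,M_2$, then their sum and product have the majorants
$$M_1+M_2\qquad\text{and}\qquad |p_2(x_0)|M_1+|p_1(x_0)|M_2+M_1M_2,$$
respectively.

Thus $M(t)=\sum_{j\ge1}m_jt^j$ with $m_j\ge0$. By induction,
$$|p(z)-p(x_0)|\le M(|z-x_0|)\quad\text{for all }z\in\mathbb C. \tag{1}$$

Let $W$ be the width of $\mathbf P([0,1])$. If $W=0$, then $M=0$. This also follows by induction: a sum is degenerate only if both terms are, and a product is degenerate only if both factors are or one factor is $0$.

**Theorem 3.1.** *Let $\mathbf P$ have real constants and degree $N$. Suppose that $\mathbf P([0,1])=[l,l+W]$ with $W>0$, and put $a=(p(x_0)-l)/W$ and $K=1200$. If $t\ge0$ and $\tau=tN^\gamma/H(x_0)\le1/K$, then*
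$$M(t)\le W\,\Theta(a,\tau),\qquad\text{where }\ \Theta(a,\tau)=H(a)\tau+K\chi(a)\tau^2 .$$

*Proof.* We fix $t>0$ and use induction on the expression. For the variable, $M(t)=t=H(x_0)\tau$. Below, the subscript $i$ refers to the operand $\mathbf P_i$. Note that $\tau_i\le\tau$.

For a sum, $W=W_1+W_2$, and $a$ is the average of the $a_i$ with weights $W_i/W$. Terms with $W_i=0$ are omitted. The claim follows because $\Theta$ is concave in $a$ and nondecreasing in $\tau$.

For a product with $W_2=0$, both $M_1$ and $W_1$ are multiplied by $|p_2(x_0)|$, and $a\in\{a_1,1-a_1\}$. The claim follows, and the case $W_1=0$ is symmetric.

Now consider a product with $W_1,W_2>0$. Then $\tau^\alpha=\tau_1^\alpha+\tau_2^\alpha$. The function
$$G(y,z)=\frac{(l_1+W_1y)(l_2+W_2z)-l}{W}$$
is affine in each variable and maps $[0,1]^2$ into $[0,1]$. Also, $G(a_1,a_2)=a$. By Definition 3.1 and the induction hypothesis, it suffices to prove on $[0,1]^2$ that
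$$|G_y|\,\Theta(y,\tau_1)+|G_z|\,\Theta(z,\tau_2)+|G_{yz}|\,\Theta(y,\tau_1)\Theta(z,\tau_2)\le\Theta(G,\tau). \tag{2}$$

The left side of (2) is convex in the function $G$, and the right side is concave. Hence we may assume that the four corner values of $G$ belong to $\{0,1\}$. Inequality (2) is invariant under $y\mapsto1-y$, $z\mapsto1-z$ and $G\mapsto1-G$. It is immediate for $G=0$, $G=y$ and $G=z$. The remaining cases are
$$G=yz\qquad\text{and}\qquad G=y+z-2yz.$$
By symmetry and continuity, assume that $\tau_2\le\tau_1$ and $y,z\in(0,1)$.

Lemma 2.1, Lemma 2.2(i) and Hölder's inequality give
$$|G_y|H(y)\tau_1+|G_z|H(z)\tau_2\le H(G)\tau. \tag{3}$$
For the other terms, we use the identity
$$\chi(G)^2=G_y^2\chi(y)^2+G_z^2\chi(z)^2+G_{yz}^2\chi(y)^2\chi(z)^2 .$$
It is the variance decomposition of a $\{0,1\}$-valued function of two independent Bernoulli variables with means $y$ and $z$. Define $\sigma\in[0,1]$ by $G_y^2\chi(y)^2=(1-\sigma^2)\chi(G)^2$. Then
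$$|G_y|\chi(y)\le\Big(1-\frac{\sigma^2}2\Big)\chi(G),\qquad |G_z|\chi(z)\le\sigma\chi(G),\qquad |G_{yz}|\chi(y)\chi(z)\le\sigma\chi(G).$$
In the two cases, respectively,
$$\sigma^2=\frac{1-z}{1-yz}\qquad\text{and}\qquad\sigma^2=\frac{4z(1-z)}{1-(1-2y)^2(1-2z)^2}.$$
So $\chi(z)\le\sigma$ in both. Lemma 2.2(ii) and $K\tau_1\le1$ now yield
$$\Theta(y,\tau_1)\le4\chi(y)\tau_1,\qquad \Theta(z,\tau_2)\le\chi(z)\big(4\sigma^{1/2}\tau_2+K\tau_2^2\big).$$
Therefore the last term on the left of (2) is at most
$$\chi(G)\big(16\sigma^{3/2}\tau_1\tau_2+4\sigma\tau_2^2\big)\le\chi(G)\big(8\sigma^2\tau_1^2+12\sigma\tau_2^2\big).$$

Put $r=\tau_2/\tau_1\le1$. Since $K=1200$, the terms on the left of (2) that do not appear in (3) add up to at most
$$K\chi(G)\tau_1^2\big(1-0.49\sigma^2+1.01\sigma r^2\big)\le K\chi(G)\tau_1^2\big(1+0.521r^4\big).$$
On the other hand, $2\gamma<1$, $\alpha<4$ and $4^\gamma=6-2\sqrt5>1.527$. By concavity,
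$$\tau^2=\tau_1^2(1+r^\alpha)^{2\gamma}\ge\tau_1^2\big(1+(4^\gamma-1)r^\alpha\big)\ge\tau_1^2\big(1+0.527r^4\big).$$
Together with (3), this proves (2). ∎

**Corollary 3.1** (*Bernstein inequality*). *Let $\mathbf P$ have real constants, degree at most $N$ and $W>0$. Put $\eta=H(x_0)N^{-\gamma}/1200$. Then*
$$M(\eta)\le W,\qquad |p'(x_0)|\le W\,\frac{H(a)}{H(x_0)}\,N^\gamma,\qquad |p^{(k)}(x_0)|\le k!\,W\eta^{-k}\quad(k\ge1).$$

*Proof.* Take $t=\eta$ in Theorem 3.1 for the first inequality. For the second, use (1) and let $t\to0$. The third follows from the first, (1) and Cauchy's estimate. ∎

**Remark 3.1.** The second inequality is sharp. The $j$-fold iterate of $1\ominus(\mathbf X\odot\mathbf X)$ has $N=2^j$ and $W=1$. It fixes $\psi$, and $|p'(\psi)|=(2\psi)^j=N^\gamma$.

## 4. Dependency Effect and the Lower Bound

Let $\mathbf X=[-\kappa b,b]$ with $\kappa>0$ small. The lower endpoint of $\mathbf X\odot\mathbf X\odot\mathbf X$ is $-\kappa b^3$, whereas the minimum of $x^3$ on $\mathbf X$ is $-\kappa^3b^3$. The next lemma shows that a deviation linear in $\kappa$ occurs for every expression whose majorant is dominated by one term. Its constants do not depend on the length or the degree of the expression.

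**Lemma 4.1.** *Let $\mathbf P$ have real constants and majorant $\sum_j m_jt^j$ at $x_0$. Let $b>0$ and $0<\kappa\le\frac12$, and write*
$$\mathbf P\big([x_0-\kappa b,\ x_0+b]\big)=\big[p(x_0)-\delta^-,\ p(x_0)+\delta^+\big].$$
*Then, for every $k\ge1$,*
$$\min\{\delta^-,\delta^+\}\ge\kappa\,8^{1-k}m_kb^k-4\sum_{j\ne k}m_jb^j .$$

*Proof.* Define
$$D=\min\Big\{\delta^-+\delta^+,\ \frac{\delta^-}\kappa,\ \frac{\delta^+}\kappa\Big\},\qquad L_k(M)=8^{1-k}m_kb^k-\frac4\kappa\sum_{j\ne k}m_jb^j,$$
and $\Phi=\max\{0,\sup_kL_k(M)\}$. Then $0\le\Phi\le M(b)$. We prove $D\ge\Phi$ by induction on the expression.

For a constant, $D=\Phi=0$. For the variable, $D=\Phi=b$. For a sum, $D\ge D_1+D_2$ and $\Phi\le\Phi_1+\Phi_2$.

Consider a product. Write $p_i=p_i(x_0)$ and $A=|p_2|\Phi_1+|p_1|\Phi_2$. Since $D_i\ge\Phi_i$ and $\kappa\le\frac12$, the value of $\mathbf P_i$ contains an interval $p_i\oplus\mathbf U_i$ such that $\mathbf U_i$ has width $\Phi_i$ and contains $[-\kappa\Phi_i,\kappa\Phi_i]$. Hence $[-\delta^-,\delta^+]$ contains all the numbers
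$$(p_2u_1+p_1u_2)+u_1u_2,\qquad u_i\in\mathbf U_i .$$

The bracketed term has modulus at most $A$, and its range has width $A$. Also, $|u_1u_2|\le\Phi_1\Phi_2$. So $\delta^-+\delta^+\ge A-2\Phi_1\Phi_2$. Choosing $u_i=\pm\kappa\Phi_i$ with suitable signs gives $\delta^\pm\ge\kappa A-\kappa^2\Phi_1\Phi_2$. Thus
$$D\ge A-2\Phi_1\Phi_2. \tag{4}$$
Next fix $u_1\in\mathbf U_1$ with $|u_1|\ge\Phi_1/2$. The range of $u_1u_2$ has width at least $\Phi_1\Phi_2/2$ and extends at least $\kappa\Phi_1\Phi_2/2$ on each side of $0$. Since $2\le1/\kappa$, we obtain
$$D\ge\tfrac12\Phi_1\Phi_2-A/\kappa. \tag{5}$$

Fix $k$. By linearity,
$$L_k(M)=|p_2|L_k(M_1)+|p_1|L_k(M_2)+L_k(M_1M_2).$$
If some $M_i=0$, then $\Phi_1\Phi_2=0$, and $L_k(M)\le A\le D$ by (4).

Otherwise, take independent positive integer random variables $J_1,J_2$, with $\Pr(J_i=j)$ proportional to the $j$-th term of $M_i(b)$. The product $M_1M_2$ corresponds in the same way to $J_1+J_2$. If one of these three polynomials, say $Q$, corresponds to $J$, then
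$$L_k(Q)=Q(b)\Big(8^{1-k}\Pr(J=k)-\frac4\kappa\Pr(J\ne k)\Big).$$
In particular,
$$\Pr(J=k)\le\tfrac12\quad\Longrightarrow\quad L_k(Q)\le-Q(b)/\kappa. \tag{6}$$

- **Case 1.** Let $\Pr(J_1+J_2=k)\le\frac12$. By (6), $L_k(M_1M_2)\le-2\Phi_1\Phi_2$. So $L_k(M)\le D$ by (4).

- **Case 2.** Let $\Pr(J_1+J_2=k)>\frac12$. Since $J_1,J_2\ge1$, we have $\Pr(J_i=k)<\frac12$. By (6),
$$L_k(M)\le L_k(M_1M_2)-A/\kappa.$$
In view of (5), it remains to show that $L_k(M_1M_2)\le\frac12\Phi_1\Phi_2$. We may assume that the left side is positive. Then $w=\Pr(J_1+J_2\ne k)$ satisfies $4w/\kappa<8^{1-k}$, so $w<\frac18$.

  Conditioning on the other variable shows that each $J_i$ takes some value $k_i$ with probability at least $1-w$. As $(7/8)^2>\frac12$, we must have $k_1+k_2=k$. Hence $k_i\le k-1$ and
$$\Phi_i\ge L_{k_i}(M_i)\ge M_i(b)\Big(\frac78\,8^{1-k_i}-8^{1-k}\Big)\ge\frac34\,8^{1-k_i}M_i(b).$$
Therefore $\Phi_1\Phi_2\ge\frac92\,8^{1-k}M_1(b)M_2(b)\ge2L_k(M_1M_2)$.

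This completes the induction. Finally, $\delta^\pm\ge\kappa D\ge\kappa L_k(M)$. ∎

By Corollary 3.1, only boundedly many terms of the majorant matter at scales slightly below $N^{-\gamma}$. At one such scale a single term must dominate, and Lemma 4.1 then applies.

**Theorem 4.1** (*Lower bound*). *Let $f$ be continuous on $[0,1]$, and let $x_0\in(0,1)$, $s>0$, $c_0>0$ and $C_0\ge0$. Assume that $s>1$ or $C_0=0$, and that*
$$f(x_0+t)-f(x_0)\ge c_0t^s,\qquad f(x_0-t)-f(x_0)\ge-C_0t^s$$
*for all small $t\ge0$. For each $\xi>0$ there are $c>0$ and an integer $n$ with the following property. For every large $N$, some family $\mathcal T_N\subset I([0,1])$ of $n$ intervals satisfies*
$$\max_{\mathbf X\in\mathcal T_N}d\big(\mathbf P(\mathbf X),f(\mathbf X)\big)\ge cN^{-s\gamma(1+\xi)}\quad\text{whenever }\deg\mathbf P\le N.$$

*Proof.* Fix an integer $k_0>s(1+\xi)/\xi$. Choose $\kappa\in(0,\frac12]$ so that $\nu=\kappa8^{-k_0}$ satisfies $C_0\kappa^s\le\nu c_0/4$. This is possible because $s>1$ or $C_0=0$. Let $\Lambda=16k_0/\nu$, take $\eta$ from Corollary 3.1, and put
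$$b_i=\eta^{1+\xi}\Lambda^{-2i},\qquad 0\le i\le k_0^2.$$
The family $\mathcal T_N$ consists of $[0,1]$, $\{x_0\}$, all $\{x_0+b_i\}$ and all $[x_0-\kappa b_i,x_0+b_i]$.

Suppose that the assertion fails for every $c>0$. Then, along a sequence $N\to\infty$, there are polynomials $\mathbf P$ of degree at most $N$ with
$$\mathbf P(\mathbf X)\subseteq f(\mathbf X)\oplus[-\varepsilon,\varepsilon]\quad\text{for }\mathbf X\in\mathcal T_N,\qquad \varepsilon=o\big(\eta^{s(1+\xi)}\big). \tag{7}$$
These inclusions persist when the constants are replaced by real ones. They show that $W$ is bounded. By Corollary 3.1, each $b=b_i$ satisfies
$$\sum_{j>k_0}m_jb^j\le(b/\eta)^{k_0}M(\eta)\le W\eta^{\xi k_0}=o(b^s).$$

Consider a pair $j<j'\le k_0$ with $m_jm_{j'}\ne0$. The ratio $m_jb_i^j/(m_{j'}b_i^{j'})$ grows by a factor of at least $\Lambda^2$ when $i$ increases by one. So it belongs to $(1/\Lambda,\Lambda)$ for at most one $i$. There are fewer than $k_0^2$ pairs, so we can choose $b=b_i$ for which no such ratio belongs to $(1/\Lambda,\Lambda)$.

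Let $\mu=m_kb^k$ be the largest of the first $k_0$ terms of $M(b)$. Then
$$\sum_{j\ne k}m_jb^j\le\frac{\nu\mu}{16}+o(b^s).$$
By (1) and (7), $M(b)\ge c_0b^s-2\varepsilon$. Hence $\mu\ge\frac12c_0b^s-o(b^s)$, and Lemma 4.1 gives
$$\delta^-\ge\nu\mu-\frac{\nu\mu}4-o(b^s)\ge\frac38\nu c_0b^s-o(b^s).$$
However, (7) and the assumptions on $f$ give
$$\delta^-\le C_0\kappa^sb^s+2\varepsilon\le\frac14\nu c_0b^s+o(b^s).$$
This is a contradiction. ∎

## 5. Construction of Optimal Interval Polynomials

We first treat monotone functions, then powers, and finally all functions of finite type.

### 5.1. Monotone Functions

The following smoothing operator is obtained from Valiant's amplifier [16].

**Lemma 5.1.** *Let $0<h\le1\le R$. There is a bounded random variable $Z$ with the following properties.*

(i) *For each $q\ge1$, $\mathbb E|Z|^q\le C_q$, where $C_q$ depends only on $q$.*

(ii) *Let $g$ be continuous, nondecreasing, and constant on $(-\infty,-R]$ and on $[R,\infty)$. On $I([-R,R])$, the range function of $x\mapsto\mathbb E\,g(x-hZ)$ is a uniform limit of interval polynomials of degree at most $4(2R/h)^\alpha$.*

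*Proof.* See Appendix B. ∎

**Theorem 5.1** (*Jackson theorem*). *There is an absolute constant $C$ such that, for all $N\ge1$,*
$$\tfrac1{16}N^{-\gamma}\le\sup\{E_N(f): f\text{ is nondecreasing and }1\text{-Lipschitz}\}\le CN^{-\gamma}.$$

*Proof.* Extend $f$ by constants outside $[0,1]$. For large $N$, apply Lemma 5.1 with $R=1$ and $h=2(4/N)^\gamma$. The error is at most $h\,\mathbb E|Z|\le C_1h$. Small values of $N$ are covered by increasing $C$.

For the lower bound, let $h=N^{-\gamma}/4$ and $f(x)=\min\{h,\max\{0,x-\frac12\}\}$. Suppose that a polynomial of degree at most $N$ has error less than $h/4$. After passing to real constants, we have $W<3h/2$ and $p(\frac12+h)-p(\frac12)>h/2$. So $p'(x_0)>\frac12$ at some $x_0\in[\frac12,\frac34]$. But Corollary 3.1 gives $p'(x_0)\le\frac38\ln2/H(\frac14)<\frac12$. ∎

Certain smooth monotone functions can be approximated much faster. For a nondegenerate compact interval $J=[a,b]$, let $e_J(y)=\exp\big(-1/((y-a)(b-y))\big)$ on $(a,b)$, and let $e_J=0$ elsewhere.

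**Definition 5.1** (*Transition function*). A function $\theta:\mathbb R\to\mathbb R$ is a *transition function on $J$* if $\theta'=we_J$, where $w$ is smooth and positive on a neighborhood of $J$.

A smooth function with positive derivative near a compact subinterval of the interior of $J$ agrees there with a transition function on $J$. To see this, divide its derivative by $e_J$ and extend the quotient to a positive smooth function.

**Lemma 5.2.** *Let $\theta$ be a transition function and $k\ge1$ an integer. There is a $C=C(\theta,k)$ such that, for all $0<\varepsilon\le1\le R$, some interval polynomial of degree at most $CR^\alpha\varepsilon^{-\alpha/k}$ approximates $\theta(\mathbf X)$ within $C\varepsilon$ on $I([-R,R])$.*

*Proof.* See Appendix C. ∎

**Definition 5.2** (*Cost*). Let $J$ be a compact interval. A bounded map $\mathbf F:I(J)\to I(\mathbb R)$ has *cost at most $\omega$* if, for every $\omega'>\omega$, it can be approximated uniformly within $O(\varepsilon)$ by interval polynomials of degree $O(\varepsilon^{-\omega'})$ as $\varepsilon\to0$.

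**Remark 5.1.** Sums and products of maps of cost at most $\omega$ have cost at most $\omega$. Suppose that $g$ is locally Lipschitz and that its range function has cost at most $\omega_1$ on every compact interval. If $\mathbf F$ has cost at most $\omega_2$, substitution shows that $g(\mathbf F(\mathbf X))$ has cost at most $\omega_1+\omega_2$. By Lemma 5.2, transition functions have cost $0$.

### 5.2. Powers

**Lemma 5.3.** *For every real $s>0$, the range functions of $|x|^s$ and $\operatorname{sgn}(x)|x|^s$ have cost at most $\alpha/s$ on every compact interval.*

*Proof.* By homogeneity, it suffices to work on $[-1,1]$. Let $J=[\frac14,4]$ and
$$\pi(y)=\frac{e_J(y)}{\sum_{i\in\mathbb Z}e_J(4^iy)}\qquad(y>0).$$
For $\lambda>0$, let $\theta_\lambda$ be the transition function that vanishes for $y\le\frac14$ and has derivative $\lambda y^{\lambda-1}\pi(y)$ for $y>0$. The sum $\sum_{j=0}^n\pi(4^jy)$ lies in $[0,1]$ and equals $1$ on $[4^{-n},1]$. Integrating, and writing $y_+=\max\{y,0\}$, we get
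$$\Big|\sum_{j=0}^n4^{-j\lambda}\theta_\lambda(4^jy)-y_+^\lambda\Big|\le4^{-n\lambda}\quad\text{for }y\le1. \tag{8}$$
Given $\varepsilon$, take the least $n$ with $4^{-n\lambda}\le\varepsilon$.

First let $\lambda=s$. Apply Lemma 5.2 to $\theta_s$ with $R=4^n=O(\varepsilon^{-1/s})$. The weights $4^{-js}$ are summable. By (8) and Remark 2.1(i), the range of $x_+^s$ is approximated within $O(\varepsilon)$ in degree $O(\varepsilon^{-\alpha/s-\alpha/k})$, for every $k$. The function $\operatorname{sgn}(x)|x|^s$ is the sum of the nondecreasing functions $x_+^s$ and $-(-x)_+^s$, so its cost is at most $\alpha/s$.

Next let $\lambda=s/2$, so that $2^n=O(\varepsilon^{-1/s})$. Choose a transition function $\phi$ that is the identity on $[-2,2]$, and put $\mathbf V_j=\phi(2^j\odot\mathbf X)$. Since $\theta_\lambda$ is constant on $[4,\infty)$, Remark 2.1(ii) gives
$$\theta_\lambda(\mathbf V_j\odot\mathbf V_j)=\{\theta_\lambda(4^jx^2):x\in\mathbf X\}.$$
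Apply (8) and Remark 2.1(i) on the interval $\{x^2:x\in\mathbf X\}$. They show that
$$\bigoplus_{j=0}^n4^{-j\lambda}\odot\theta_\lambda(\mathbf V_j\odot\mathbf V_j)$$
is within $\varepsilon$ of the range of $|x|^s$. Now use Lemma 5.2 for $\phi$ with $R=2^n$. Since $\phi$ is bounded, the lemma applies to $\theta_\lambda$ with a fixed $R$. The total error is $O(\varepsilon)$ and the degree is $O(\varepsilon^{-\alpha/s-2\alpha/k})$, with $k$ arbitrary. ∎

### 5.3. Functions of Finite Type

**Theorem 5.2** (*Exact exponent*). *Let $f\in C^\infty[0,1]$ have finite type, and let $s=s(f)$.*

(i) *If $s<\infty$, then $E_N(f)=N^{-s\gamma+o(1)}$.*

(ii) *If $s=\infty$, then $E_N(f)=O(N^{-k})$ for every $k$.*

*Moreover, $E_N(|x-\frac12|^s)=N^{-s\gamma+o(1)}$ for every real $s>0$.*

*Proof.* The last assertion follows from Lemma 5.3 and from Theorem 4.1 with $C_0=0$. For the lower bound in (i), apply Theorem 4.1 to $f$ or $-f$ at an interior point of order $s\ge2$.

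It remains to show that $f(\mathbf X)$ has cost at most $\omega=\alpha/s$, where $\omega=0$ if $s=\infty$. We first do this near one value $t\in f([0,1])$ at a time.

Let $\Pi_J$ denote the nearest-point projection of $\mathbb R$ onto a compact interval $J$. Call a continuous function $F$ on $[0,1]$ *resolved at $t$* if there are an interval $J$ with $t$ in its interior and a map $\mathbf R$ of cost at most $\omega$ such that
$$\Pi_J(\mathbf R(\mathbf X))=\Pi_J(F(\mathbf X))\quad\text{for all }\mathbf X\in I([0,1]).$$
This identity persists when $J$ is made smaller. It implies $\theta(\mathbf R(\mathbf X))=\theta(F(\mathbf X))$ for every transition function $\theta$ on $J$.

Write $f_{[a,b]}=f\circ\Pi_{[a,b]}$. Cut $[0,1]$ at one point strictly between each two consecutive solutions of $f=t$.

**Step 1: one piece.** Let $[a,b]$ be a piece, let $c$ be the solution of $f=t$ in it, and let $r$ be the order of $c$. Near $c$,
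$$f(x)=t\pm(x-c)^rw(x)$$
with $w$ smooth and positive. Choose a transition function $\phi$ that agrees with $(x-c)w(x)^{1/r}$ near $c$ and has $\phi'>0$ on $[0,1]$. Put $g=t\pm\phi^r$, with the same sign.

The functions $g$ and $f_{[a,b]}$ agree on a neighborhood of $c$ in $[0,1]$. Outside it, they are bounded away from $t$ and lie on the same side of $t$. Hence $\Pi_J\circ g=\Pi_J\circ f_{[a,b]}$ for small $J$.

If $r=1$, then $g(\mathbf X)$ has cost $0$. If $c\in\{0,1\}$, then $\phi$ does not change sign on $[0,1]$. The $r$-fold Moore product of $\phi(\mathbf X)$ is then the exact range of $\phi^r$, and the cost is again $0$. In the remaining case $r\ge s$, and Lemma 5.3 and Remark 5.1 bound the cost by $\alpha/r\le\omega$. Thus $f_{[a,b]}$ is resolved at $t$.

**Step 2: joining two pieces.** Let $f(z)\ne t$. Suppose that $F_-=f_{[a,z]}$ and $F_+=f_{[z,b]}$ are resolved at $t$ by maps $\mathbf R_-$ and $\mathbf R_+$. We show that $F=f_{[a,b]}$ is resolved at $t$.

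After changing all signs if necessary, assume that $f(z)<t$. Take a common interval $J$ lying to the right of $f(z)$. Let $\theta$ be a transition function on $J$ that vanishes to the left of $J$. Put
$$\mathbf U_\pm=\theta(\mathbf R_\pm(\mathbf X))=\theta(F_\pm(\mathbf X)),\qquad \mathbf V=\mathbf U_+\ominus\mathbf U_- .$$
We claim that
$$\{v^2:v\in\mathbf V\}=\{\theta(F(x))^2:x\in\mathbf X\}. \tag{9}$$
If $\mathbf X$ lies on one side of $z$, then one of $\mathbf U_\pm$ is $0$ and the other is $\theta(F(\mathbf X))$. If $z\in\mathbf X$, then $\mathbf U_\pm=[0,u_\pm]$, and both sides of (9) equal $[0,\max\{u_-^2,u_+^2\}]$. This proves (9).

Choose a transition function $\zeta$ on a subinterval of $(0,\infty)$ such that $\zeta(\theta(y)^2)=y$ on a smaller interval $J'$ around $t$. The map $\mathbf R=\zeta(\mathbf V\odot\mathbf V)$ has cost at most $\omega$. By (9) and Remark 2.1(ii),
$$\mathbf R(\mathbf X)=(\zeta\circ\theta^2)(F(\mathbf X)).$$
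The function $\zeta\circ\theta^2$ is nondecreasing and is the identity on $J'$. Hence $\Pi_{J'}\circ\zeta\circ\theta^2=\Pi_{J'}$, and $F$ is resolved at $t$. After finitely many such steps, $f$ itself is resolved at $t$.

**Step 3: joining the levels.** Cover $f([0,1])$ by the interiors of finitely many of the resulting intervals $J_i$, with corresponding maps $\mathbf R_i$. Let $e_0\ge0$ be a smooth function whose zero set is $f([0,1])$. Define transition functions by
$$\theta_i'=\frac{e_{J_i}}{e_0+\sum_je_{J_j}} .$$
Choose their additive constants so that $\sum_i\theta_i(y)=y$ on $f([0,1])$. By Remark 2.1(i),
$$f(\mathbf X)=\bigoplus_i\theta_i(f(\mathbf X))=\bigoplus_i\theta_i(\mathbf R_i(\mathbf X)).$$
The right side has cost at most $\omega$. ∎

### 5.4. Examples

**Example 5.1.** Table 1 compares Theorem 5.2 with ordinary uniform approximation by polynomials of degree $N\ge3$ [4].

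*Table 1: Best errors on $[0,1]$.*

| $f(x)$ | Real argument | Interval argument |
|---|---|---|
| $\lvert x-\frac12\rvert$ | of order $N^{-1}$ | $N^{-0.3057\ldots+o(1)}$ |
| $x(1-x)$ | $0$ | $N^{-0.6115\ldots+o(1)}$ |
| $\sin 10x$ | faster than every power | $N^{-0.6115\ldots+o(1)}$ |
| $(x-\frac12)^3$ | $0$ | $N^{-0.9172\ldots+o(1)}$ |
| $1/(1+e^{-x})$ | faster than every power | faster than every power |

**Example 5.2.** Nested expressions are necessary. Consider the monomial model
$$\mathbf P(\mathbf X)=\mathbf C\oplus\bigoplus_{j=1}^Nc_j\odot\mathbf X^j,\qquad c_j\in\mathbb R,$$
whose quadratic case is used in [7]. Suppose that it approximates the range of $x(1-x)$ within $\varepsilon$ on $I([0,1])$. The argument $[0,1]$ gives $\sum|c_j|\le\frac14+2\varepsilon$. The arguments $\{0\}$ and $\{\frac12\}$ give $\frac14-2\varepsilon\le\frac12\sum|c_j|$. Therefore $\varepsilon\ge\frac1{24}$ for every $N$.

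**Remark 5.2.** The answer changes if the $gH$-difference may be used inside the model, with the same degree rule as a sum. Indeed,
$$\mathbf X\ominus_{gH}\big((-1)\odot\mathbf X\big)=\{\underline x+\overline x\},$$
and the same operation applied to $[0,1]\odot\mathbf X$ gives $\{\overline x\}$. So all real polynomials $u,v$ of degree $N$ in the two endpoints become available, as does $u\oplus[0,1]\odot(v-u)$. The classical Jackson theorem in two variables then gives error $O(1/N)$ for every Lipschitz $f$. This beats the first four interval rates in Table 1, but such models need not be inclusion isotone.

## 6. Application

For data $(\mathbf X_k,\mathbf Y_k)$, $k=1,\dots,n$, the interval-valued error function of [7] is
$$\boldsymbol{\mathcal E}(\mathbf P)=\bigoplus_{k=1}^n\big(\mathbf P(\mathbf X_k)\ominus_{gH}\mathbf Y_k\big)\odot\big(\mathbf P(\mathbf X_k)\ominus_{gH}\mathbf Y_k\big).$$
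The upper endpoint of $\mathbf A\odot\mathbf A$ is $\|\mathbf A\|^2$, and its lower endpoint has no larger modulus. Hence
$$\|\boldsymbol{\mathcal E}(\mathbf P)\|=\sum_{k=1}^nd\big(\mathbf P(\mathbf X_k),\mathbf Y_k\big)^2. \tag{10}$$

### 6.1. Error of Polynomial Fitting

**Theorem 6.1.** *Let $f\in C^\infty[0,1]$ have finite type and critical order $s<\infty$. For data of the form $\mathbf Y_k=f(\mathbf X_k)$,*
$$\sup_{n\ge1}\ \sup_{\mathbf X_1,\dots,\mathbf X_n\in I([0,1])}\ \inf_{\deg\mathbf P\le N}\ \frac1n\|\boldsymbol{\mathcal E}(\mathbf P)\|=N^{-2s\gamma+o(1)}.$$

*Proof.* By (10), the left side is at most $E_N(f)^2$, which Theorem 5.2 estimates. For the reverse inequality, use the family $\mathcal T_N$ of Theorem 4.1. Its size $n$ does not depend on $N$, and it gives the lower bound $c^2N^{-2s\gamma(1+\xi)}/n$. Since $\xi>0$ is arbitrary, the result follows. ∎

The lower bound holds even though both the coefficients and the shape of the expression are chosen after the data are seen. It therefore applies to the output of every fitting method within this model class.

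### 6.2. Data that Can Be Fitted

We now allow $m$ variables in Definition 2.1 and identify an element of $I([0,1])^m$ with a box. The next result is a converse, up to uniform approximation, of Moore's inclusion property. Its proof uses slicing by levels, as do [1, 17] for ranges of real functions.

**Theorem 6.2.** *A map $\mathbf F:I([0,1])^m\to I(\mathbb R)$ is a uniform limit of interval polynomials if and only if it is continuous and inclusion isotone.*

*Proof.* See Appendix D. ∎

**Corollary 6.1.** *For finite data with $\mathbf X_k\in I(\mathbb R)^m$, the infimum of $\|\boldsymbol{\mathcal E}(\mathbf P)\|$ over all interval polynomials is $0$ if and only if, for all $j$ and $k$,*

(i) *$\mathbf X_j\subseteq\mathbf X_k$ implies $\mathbf Y_j\subseteq\mathbf Y_k$, and*

(ii) *$\mathbf X_j\cap\mathbf X_k\ne\emptyset$ implies $\mathbf Y_j\cap\mathbf Y_k\ne\emptyset$.*

*Proof.* The values of an inclusion isotone map satisfy (i) and (ii), and both conditions pass to limits.

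Conversely, rescale so that all boxes lie in $[0,1]^m$. Put $\rho_k(\mathbf X)=\max_{x\in\mathbf X}\operatorname{dist}(x,\mathbf X_k)$ and
$$\underline F(\mathbf X)=\max_k\big(\underline y_k-L\rho_k(\mathbf X)\big),\qquad \overline F(\mathbf X)=\min_k\big(\overline y_k+L\rho_k(\mathbf X)\big).$$
We have $\rho_j(\mathbf X)+\rho_k(\mathbf X)\ge\operatorname{dist}(\mathbf X_j,\mathbf X_k)$. So (ii) gives $\underline F\le\overline F$ for large $L$. The map $\mathbf F=[\underline F,\overline F]$ is continuous and inclusion isotone. By (i), $\mathbf F(\mathbf X_j)=\mathbf Y_j$ for large $L$. Now apply Theorem 6.2 and (10). ∎

In both data sets of [7], the inputs are pairwise disjoint. The misfit displayed there can therefore be made arbitrarily small by nested interval polynomials of sufficiently high degree.

## 7. Conclusion and Future Directions

For smooth univariate functions of finite type, the exponent of best range approximation by Moore's addition and multiplication has been determined. It is the critical order multiplied by $\log_2(\sqrt5-1)$. Twice this exponent governs the worst-case mean square error for exact range data. The following questions are left open.

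- The factor $N^{o(1)}$ in Theorem 5.2 has not been determined. It may be bounded, as it is in Theorem 5.1.
- Theorem 4.1 applies in several variables after all but one of them are frozen. Matching upper bounds are not proved here.
- The worst-case exponent for all Lipschitz functions, without monotonicity, has not been found.
- The rates remain to be studied when division is allowed, or when the number of operations replaces the degree.

## Appendix A. Proof of Lemma 2.2

(i) For $0<w<1$, we have $wH'(w)=H(w)+\ln(1-w)$. The function
$$\frac{H(w)}{-\ln(1-w)}=1-w+\ln\frac1w\cdot\frac{w}{-\ln(1-w)}$$
is positive and decreasing, since both factors of the last product are. Hence $wH'(w)/H(w)$ is decreasing. Logarithmic differentiation then shows that $H(w/2)/H(w)$ is increasing. Taking $w=1-u$, we see that
$$\rho(u)=\frac{H((1-u)/2)}{H(u)}$$
is decreasing on $(0,1)$.

Put $u=|1-2y|$ and $v=|1-2z|$. By continuity, assume that $u,v\in(0,1)$. Then
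$$H(y)=\rho(u)H(u),\qquad H(z)=\rho(v)H(v),\qquad H(y+z-2yz)=\rho(uv)H(uv).$$
Since $\rho(uv)\ge\max\{\rho(u),\rho(v)\}$, the claim follows from Lemma 2.1 applied to $(u,v)$.

(ii) By symmetry, let $y\le\frac12$. The maximum of $y^{1/4}\ln(e/y)$ is $4e^{-3/4}<2$. Hence
$$H(y)\le y\ln(e/y)\le2y^{3/4}\le4\chi(y)^{3/2}.$$
The second inequality follows from $\chi\le\frac12$. ∎

## Appendix B. Proof of Lemma 5.1

The polynomial $T(y)=1-(1-y^2)^2$ is an increasing bijection of $[0,1]$. Written in this form, it is evaluated exactly on subintervals of $[0,1]$, since only nonnegative intervals are multiplied. The same holds for its $j$-fold iterate $T^j$, which has degree $4^j$.

The inverse of $T$ is $\ell(y)=\sqrt{1-\sqrt{1-y}}$. Its only fixed point in $(0,1)$ is $\psi$, and $\ell'(\psi)=4^{-\gamma}$. Put $\Delta(y)=\min\{y,1-y\}$. We claim that
$$4^{\gamma j}\,|\ell^j(y)-\psi|\le C\log_2\frac1{\Delta(y)}\qquad(0<y<1,\ j\ge0). \tag{11}$$

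The inequalities $\ell(y)\ge\sqrt{y/2}$ and $1-\ell(y)\ge\frac12\sqrt{1-y}$ give
$$4\Delta(\ell(y))\ge\sqrt{4\Delta(y)}. \tag{12}$$
So $[\frac18,\frac78]$ is invariant under $\ell$. The orbits of its endpoints are monotone and therefore converge to $\psi$. The convergence is geometric because $\ell'(\psi)<1$. On this interval,
$$|\ell(y)-\psi|\le4^{-\gamma}|y-\psi|\big(1+C|y-\psi|\big).$$
The product of the last factors along each of the two orbits converges. As $\ell$ is increasing, the left side of (11) is bounded uniformly for $y\in[\frac18,\frac78]$.

For general $y$, take the least $i\ge0$ with $2^i\ge\log_2(1/\Delta(y))$. By (12), $\ell^i(y)\in[\frac18,\frac78]$. The left side of (11) is then at most $C4^{\gamma i}\le C2^i$ for all $j$. Since $2^i\le2\log_2(1/\Delta(y))$, this proves (11).

Now put $\eta=h/(2R)$ and take the least $j$ with $4^{-\gamma j}\le\eta$. Then $4^j\le4\eta^{-\alpha}$. Let $U$ be uniformly distributed on $(0,1)$, and define
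$$Z=\frac{3(\ell^j(U)-\psi)}{\eta}.$$
By (11), $|Z|\le3C\log_2(1/\Delta(U))$, which proves (i).

For $|y|\le1$, we have $\psi+y/3\in[0,1]$ and $\Pr(\eta Z\le y)=T^j(\psi+y/3)$. Therefore, for $|x|\le R$,
$$\mathbb E\,g(x-hZ)=g(-R)+\int_{-R}^RT^j\Big(\psi+\frac{x-c}{6R}\Big)\,dg(c).$$
The Riemann–Stieltjes sums converge uniformly in $x$. Each is a nonnegative combination of increasing polynomials of degree $4^j$ that are evaluated exactly. By Remark 2.1(i), each sum is evaluated exactly as well. This proves (ii). ∎

## Appendix C. Proof of Lemma 5.2

Let $\theta$ be a transition function on $J$. After multiplying $R$ by a constant, assume that $J\subseteq[-R,R]$. Put $h=\varepsilon^{1/k}$ and take $Z$ from Lemma 5.1. Define $c_0=1,c_1,\dots,c_{k-1}$ by
$$\Big(\sum_{i<k}c_iz^i\Big)\Big(\sum_{i<k}\frac{(-1)^i\,\mathbb EZ^i}{i!}z^i\Big)=1+O(z^k).$$
These numbers are bounded in terms of $k$. Let $g=\sum_{i<k}c_ih^i\theta^{(i)}$. Taylor's theorem and the moment bounds give
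$$\mathbb E\,g(x-hZ)=\theta(x)+O(h^k)\quad\text{uniformly in }x.$$

By Definition 5.1, $\theta'=u^k$ for a smooth $u\ge0$ supported in $J$. Hence $|\theta^{(i+1)}|\le Cu^{k-i}$ for $i<k$. Young's inequality gives
$$g'\ge u^k-C\sum_{i=1}^{k-1}h^iu^{k-i}\ge-C'h^k .$$
Also, $g'=0$ outside $J$. So the nondecreasing function
$$\tilde g(x)=g(-R)+\int_{-R}^x\max\{g'(y),0\}\,dy$$
differs from $g$ by $O(h^k)$ on $\mathbb R$. Applying Lemma 5.1(ii) to $\tilde g$ completes the proof. ∎

## Appendix D. Proof of Theorem 6.2

Continuity and inclusion isotonicity pass to uniform limits, which proves necessity.

For sufficiency, let $\mathcal A$ be the class of uniform limits of interval polynomials. It is closed under Moore's three operations. By Theorem 5.1, it contains the range function of every monotone Lipschitz function of one variable.

Let $\mathbf F=[\underline F,\overline F]$ be continuous and inclusion isotone. Rescale it so that its values lie in $[0,1]$, and let $\varepsilon=1/n$. Choose a uniform grid of mesh $\rho$ in $[0,1]^m$ such that moving each endpoint of a box by at most $\rho$ changes $\mathbf F$ by at most $\varepsilon$.

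For a box $\mathbf B$ with vertices in the grid, let $\mathbf B^+$ be its enlargement by $\rho$ on each side, within the cube. Let $u_i$ be the ramp that rises from $0$ to $1$ on $[\underline b_i-\rho,\underline b_i]$. Let $v_i$ be the ramp that falls from $1$ to $0$ on $[\overline b_i,\overline b_i+\rho]$. Then
$$\mathbf I_{\mathbf B}(\mathbf X)=\bigodot_{i=1}^mu_i(\mathbf X_i)\odot v_i(\mathbf X_i)$$
belongs to $\mathcal A$ and has values in $I([0,1])$. It equals $1$ if $\mathbf X\subseteq\mathbf B$, and it equals $0$ if $\mathbf X\cap\mathbf B^+=\emptyset$. Its lower endpoint is positive only if $\mathbf X\subseteq\mathbf B^+$.

For a level $t$, let $\mathcal U$ consist of the grid boxes with $\underline F(\mathbf B)\ge t$, and let $\mathcal V$ consist of those with $\overline F(\mathbf B)\le t$. With empty products equal to $1$, define $\mathbf Q_t\in\mathcal A$ by
$$\mathbf Q_t=1\ominus\Big[\bigodot_{\mathbf B\in\mathcal U}(1\ominus\mathbf I_{\mathbf B})\Big]\odot\Big[1\ominus[0,1]\odot\bigodot_{\mathbf B\in\mathcal V}(1\ominus\mathbf I_{\mathbf B})\Big].$$
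Its endpoints lie in $[0,1]$ and are
$$\underline Q_t=1-\prod_{\mathcal U}(1-\underline I_{\mathbf B}),\qquad \overline Q_t=1-\prod_{\mathcal U}(1-\overline I_{\mathbf B})\cdot\Big(1-\prod_{\mathcal V}(1-\underline I_{\mathbf B})\Big).$$

Fix $\mathbf X$, and let $\mathbf B_0$ be the smallest grid box containing it.

- If $\underline F(\mathbf X)>t+\varepsilon$, then $\mathbf B_0\in\mathcal U$. So $\underline Q_t=1$.
- If $\underline F(\mathbf X)<t-\varepsilon$, then $\mathbf X\not\subseteq\mathbf B^+$ for all $\mathbf B\in\mathcal U$. So $\underline Q_t=0$.
- If $\overline F(\mathbf X)>t+\varepsilon$, then $\mathbf X\not\subseteq\mathbf B^+$ for all $\mathbf B\in\mathcal V$. So $\overline Q_t=1$.
- If $\overline F(\mathbf X)<t-\varepsilon$, then $\mathbf B_0\in\mathcal V$. For $\mathbf B\in\mathcal U$, the intervals $\mathbf F(\mathbf X)$ and $\mathbf F(\mathbf B^+)$ are disjoint, and isotonicity gives $\mathbf X\cap\mathbf B^+=\emptyset$. So $\overline Q_t=0$.

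Consequently, $\varepsilon\odot\bigoplus_{j=1}^n\mathbf Q_{j\varepsilon}$ is within $3\varepsilon$ of $\mathbf F$. Since $n$ is arbitrary, $\mathbf F\in\mathcal A$. ∎
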